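# On the Number of Experiments Needed to Identify All Direct Causes with Latent Variables or Finite Samples: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that order $\sqrt N$ experiments are sufficient, and in the worst case necessary, to determine the direct causal relations among $N$ observed vertices of a DAG with latent variables. The variables are discrete, the graph may be complete, and neither faithfulness nor a functional form is assumed. We assume that the latent variables feeding any one observed variable have a bounded number $L\ge2$ of joint states, and that a direct cause has some effect in every context. If the effects are at least a fixed $\varepsilon\le 1/4$, the number of experiments is $\Theta(\min\{N,L\sqrt N\})$. For fixed $L$ this lies strictly between the $2\log_2N$ conjectured by Eberhardt, Glymour and Scheines and the $N$ that independence tests require. The upper bound is attained with polynomially many samples if values can be copied between experimental units, and it becomes $O(\sqrt d\log N)$ for in-degree $d$. Even without latent variables, any procedure using $n$ samples needs $\Omega(\sqrt{N/\log n})$ experiments.

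## 1 THE PROBLEM

To learn whether one gene regulates another directly, an experimenter can control every gene except the putative effect. With $N$ genes this takes $N$ experiments. Eberhardt, Glymour and Scheines (2005) showed that $\log_2N+1$ are enough if there are no latent variables and an oracle reports the independence relations implied by the graph. They noted that their bound ignores sampling, and they conjectured that with latent variables $N$ single-variable experiments, or $2\log_2N$ multi-variable experiments, would still suffice. How much of the exponential saving survives latent variables, and how much survives finite samples?

The known answers lie at two extremes. With latent variables, procedures based on independence tests need $N$ experiments in the worst case (Eberhardt, 2007; see also Addanki, et al., 2020). For graphs of degree $d$ they can manage with $O(d\log^2N)$ (Kocaoglu, et al., 2017). Single-variable experiments can fail even when their full distributions are used (Hyttinen, et al., 2011).

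On the other hand, logarithmic or polylogarithmic bounds return if the mechanisms are linear (Hyttinen, et al., 2012), noisy-OR (Hyttinen, et al., 2011), or have additive Gaussian noise (Elahi, et al., 2024). Acharya, et al. (2018) obtain a logarithmic bound with finite samples, for learning the parameters of a known graph with bounded in-degree and bounded confounded components. We consider unknown, possibly dense graphs with general mechanisms, and we allow any use of the data.

A *system* is a DAG with a conditional probability table at each vertex. Every variable has finitely many values, including $0$ and $1$, and tables may contain zeros. The vertices in $V=\{1,\dots,N\}$, $N\ge2$, are observed, and the others are latent.

An *experiment* leaves a set $J\subseteq V$ *free* and intervenes on $V\setminus J$. As in Eberhardt, et al. (2005), we count intervention sets, and not the values assigned to them. The *result* of the experiment is the function

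$$q_J(x)=P\big(X_J=x_J\mid do(X_{V\setminus J}=x_{V\setminus J})\big).$$

This is what independent randomization of $V\setminus J$ reveals in the large sample limit.

Let $A_j$ be the set of latent vertices that reach $j\in V$ by a directed path with no observed interior vertex. Let $P_j$ be the set of observed vertices other than $j$ that do so. The members of $P_j$ are the *direct causes* of $j$ relative to $V$. Note that all parents of vertices in $A_j\cup\{j\}$ lie in $A_j\cup P_j$.

The system has *latent width* at most $L$ if each $A_j$ has at most $L$ joint values. This does not limit the total number of latent variables, the number of their children, or the number of direct causes.

Write $p_j(y\mid x_{-j})$ for the probability that $X_j=y$ when all other observed variables are set to $x_{-j}$. It depends only on the coordinates in $P_j$. For $i\ne j$, a *context* $z$ is an assignment to $V\setminus\{i,j\}$. The *strength* of $i$ on $j$ is

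$$\max_{a,b,y}\ \min_z\ \big|\,p_j(y\mid z,X_i=a)-p_j(y\mid z,X_i=b)\,\big|.$$

A system is *persistent* if every direct cause has positive strength, and *$\varepsilon$-persistent* if every direct cause has strength at least $\varepsilon$.

Like faithfulness, persistence holds for almost all tables on any DAG. Indeed, for $i\in P_j$, each difference $p_j(1\mid z,1)-p_j(1\mid z,0)$ is a polynomial in the tables, and it equals $1$ when a path from $i$ to $j$ with latent interior copies a bit. Unlike faithfulness, persistence allows paths through observed variables to cancel.

Some assumption of this kind is needed. Without one, only the free set $\{j\}$ distinguishes the binary system in which all variables are $0$ from the one in which $X_j$ is instead the product of the others, so $N$ experiments are necessary.

Our question is: what is the minimal number of experiments that determine all the sets $P_j$ in every persistent system of latent width $L$?

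## 2 THE $L=2$, $N=4$ CASE

Suppose that $X_1$ and $X_2$ both copy a latent fair coin $H$, and we ask whether $X_3$ is a direct cause of $X_4$. An experiment that leaves $X_1$ free shows how $X_4$ responds only when $X_1=H$. It may be that $X_4=X_3$ when $X_1\ne H$, and $X_4=0$ otherwise. Then $X_3$ has strength $1/2$, yet no such experiment shows any effect.

Now perform two experiments, with free sets $\{1,4\}$ and $\{2,4\}$, and consider the context $X_1=0$, $X_2=1$. In the first experiment this context occurs only when $H=0$. In the second it occurs only when $H=1$. Hence, whatever the mechanism of $X_4$,

$$q_{\{1,4\}}(0,1,x_3,y)+q_{\{2,4\}}(0,1,x_3,y)=p_4(y\mid 0,1,x_3).$$

In one context, the two experiments reproduce the experiment that controls everything except $X_4$. Under persistence one context is enough.

The argument used two free sets that meet only in $X_4$. Among $m$ experiments there are about $m^2/2$ pairs, and each pair can serve a different variable. This is the source of the square root. In general the free variables reveal only noisy information about the latent ones, in an unknown way, and may themselves be effects of the putative cause. We will see that a bounded number of experiments per variable still does the job.

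**Proposition:** For persistent systems of binary variables with latent width $2$, $34\lceil\sqrt N\rceil$ experiments are sufficient, and $\sqrt{2N}$ are in the worst case necessary.

This is the case $L=2$ of Theorems 3.4 and 3.5.

## 3 THE MINIMAL NUMBER OF EXPERIMENTS WITH LATENT VARIABLES

We call a list $J_1,\dots,J_r$ of free sets an *$r$-sunflower for $(i,j)$* if none contains $i$ and $J_s\cap J_t=\{j\}$ whenever $s\neq t$. The set $\{j\}$ may be repeated. The following design is the standard Reed–Solomon construction (Kautz and Singleton, 1964).

**Lemma 3.1** *For every $r\ge2$ there is a family of at most $2(r+1)\lceil\sqrt N\rceil$ experiments that contains an $r$-sunflower for every ordered pair $(i,j)$.*

**Proof:** If $r+1>\lceil\sqrt N\rceil$, take the $N$ free sets $\{j\}$. Otherwise take a prime $\pi$ with $\lceil\sqrt N\rceil\le\pi\le2\lceil\sqrt N\rceil$. Assign distinct affine functions $\ell_k:\mathbb F_\pi\to\mathbb F_\pi$ to the variables $k$, and use the free sets

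$$J_{t,c}=\{k:\ell_k(t)=c\},\qquad t=0,\dots,r,\quad c\in\mathbb F_\pi .$$

Two distinct affine functions agree at no more than one point. So each $k\neq j$ lies in at most one of the $r+1$ sets $J_{t,\ell_j(t)}$. Discard the one that contains $i$, or any one if none does. □

To find a context in which a sunflower is informative, we use a game. A position consists of a nonzero *target* $w$ and vectors $v_1,\dots,v_R$ in a real vector space of dimension at most $e$. Initially every $v_t$ equals $w$. An opponent makes moves of two kinds.

1. *Split.* The opponent writes some $v_t$ as a finite sum of vectors. We replace $v_t$ by a summand of our choice.
2. *Map.* The opponent applies one injective linear map, into a space of dimension at most $e$, to $w$ and all the $v_t$.

**Lemma 3.2** *If $R=2^{e-1}$, we can ensure that $w$ lies in the span of $v_1,\dots,v_R$ after every move.*

**Proof:** We show by induction on $k$ that with $2^{k-1}$ vectors we can maintain the following property: *either the vectors span a space containing $w$, or they have rank at least $k$.* For $k=e$ this proves the lemma. Maps change neither ranks nor membership in spans, so only splits matter.

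For $k=1$, always choose a nonzero summand.

Given $2^k$ vectors, divide them into two halves. As long as the total rank is at most $k$, play the strategy for $k$ in each half. If the total rank ever reaches $k+1$, fix $k+1$ independent vectors and keep them independent from then on. This is possible because, when one of them is split, some summand lies outside the span of the other $k$.

It remains to check that $w$ stays in the total span during the first phase. Suppose that some split is the first to remove it. One half is untouched by this split. Its span does not contain $w$, so it has rank at least $k$. Just before the split, the total span contained both this half and $w$. The total rank was therefore at least $k+1$, and the first phase had already ended. □

**Lemma 3.3** *Let $M$ and $M'$ be systems of latent width at most $L$ on the same observed variables. Suppose that some order of $V$ places $P_k\cup P'_k$ before $k$ for every $k$. Suppose also that $M$ and $M'$ give the same results on a $4^L$-sunflower for $(i,j)$. Then for any values $a,b$ of $X_i$ there is a context $z$ with*

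$$p_j(\cdot\mid z,a)=p'_j(\cdot\mid z,a)\quad\text{and}\quad p_j(\cdot\mid z,b)=p'_j(\cdot\mid z,b).$$

**Proof:** Let $R=2^{2L-1}$ and let the sunflower be $J_1,\dots,J_{2R}$. Regard the latent vertices of the two systems as distinct. The union of the two DAGs is acyclic, since every directed path between observed vertices goes forward in the given order. We visit its vertices in a causal order, stopping at $j$, and choose the coordinates of $z$ as we go. Let $x^t$ be $z$ extended by $x_i=a$ for $t\le R$, and by $x_i=b$ for $t>R$.

When the set of visited vertices is $S$, define vectors indexed by the values $\eta$ of $A_j\cap S$:

$$v_t(\eta)=P\big(X_{J_t\cap S}=x^t_{J_t\cap S},\ X_{A_j\cap S}=\eta\ \big|\ do(x^t_{(V\cap S)\setminus J_t})\big),$$

$$w_a(\eta)=P\big(X_{A_j\cap S}=\eta\ \big|\ do(x^1_{V\cap S})\big).$$

Define $w_b$ in the same way from $x^{2R}$, and define $v'_t,w'_a,w'_b$ from $M'$.

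We play two games. The first has the vectors $v_t\oplus v'_t$ for $t\le R$, and the target $w_a\oplus w'_a$. The second has those for $t>R$, and the target $w_b\oplus w'_b$. All dimensions are at most $2L$, and initially every vector is $(1,1)$. There are three cases for the next vertex.

- *It is an observed vertex $k$ that is free in some $J_t$.* This $t$ is unique. The old vector $v_t\oplus v'_t$ is the sum of the new ones over the possible values $z_k$. All other vectors and both targets are unchanged, because intervening on $k$ does not affect earlier vertices. This is a split, and we choose $z_k$ by Lemma 3.2.
- *It is a vertex $h\in A_j$.* Its parents are visited vertices of $A_j\cup V$. In the first game, each of $v_1,\dots,v_R,w_a$ is therefore transformed by
$$v(\eta)\longmapsto v(\eta)\,P(X_h=\eta_h\mid\eta,x^1),$$
and the primed parts are unchanged. This is a linear map, and it is injective because summing over $\eta_h$ inverts it. The second game is treated in the same way, as is the case $h\in A'_j$.
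- *It is any other vertex.* No vector changes. If the vertex is observed and is not $i$, choose its value arbitrarily.

On reaching $j$, each target is in the span of its vectors. Complete $z$ arbitrarily, fix $y$, and set

$$f(v)=\sum_\eta v(\eta)\,P(X_j=y\mid\eta,x^1),$$

using the table of $j$ in $M$. Define $f'$ from $M'$. For $t\le R$, the number $f(v_t)$ is obtained from $q_{J_t}$ by summing over the free variables after $j$. Hence $f(v_t)=f'(v'_t)$.

The linear functional $v\oplus v'\mapsto f(v)-f'(v')$ thus vanishes on the vectors of the first game, and so on its target. This says that $p_j(y\mid z,a)=p'_j(y\mid z,a)$. The second game gives the same for $b$. □

**Theorem 3.4** *There is a fixed family of at most $2(4^L+1)\lceil\sqrt N\rceil$ experiments whose results determine all direct causes among the persistent systems of latent width at most $L$.*

**Proof:** Take the family of Lemma 3.1 with $r=4^L$. Let $M$ and $M'$ be two such systems with the same results.

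Call $i$ a *sink* if it is not a direct cause of any variable. We claim that $i$ is a sink of $M$ exactly when no result $q_J$ in the family with $i\notin J$ depends on $x_i$. A sink has no observed descendants, which gives one direction.

Conversely, suppose that these results do not depend on $x_i$, but $i\in P_j$. Let $a,b,y$ witness the positive strength of $i$ on $j$. Form $M^*$ from $M$ by replacing the parent value $x_i$ with the constant $a$ in the tables of the children of $i$, keeping the DAG. Then $M$ and $M^*$ give the same results on a sunflower for $(i,j)$. By Lemma 3.3 there is a $z$ with

$$p_j(y\mid z,b)=p^*_j(y\mid z,b)=p_j(y\mid z,a),$$

a contradiction.

So $M$ and $M'$ have the same sinks. Delete one of them, with its latent descendants, from both systems. This does not change $A_k$, $P_k$ or $p_k$ for any remaining $k$. The new results are marginals or restrictions of the old ones, so they still agree, and sunflowers remain sunflowers. Repeating the argument yields an order of $V$ that is compatible with both systems.

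Now Lemma 3.3 applies to $M$ and $M'$. If $i\in P_j$, with witnesses $a,b,y$, it gives a context in which $p'_j(y\mid z,a)\ne p'_j(y\mid z,b)$. Hence $i\in P'_j$. By symmetry, $P_j=P'_j$. □

The worst case arises in a very simple system. It has one latent common cause and no edges among the observed variables.

**Theorem 3.5** *Let $L\ge2$ be even. For $\frac14$-persistent systems of $L$-valued variables with a single latent variable,*

$$\min\Big\{N,\ \tfrac12\sqrt{L(L+2)N}\Big\}$$

*experiments are in the worst case necessary. This holds for every strategy that is always correct, including adaptive and randomized ones.*

**Proof:** In the system $M_0$, the latent variable $H$ is uniform on $\{0,\dots,L-1\}$ and every $X_k$ equals $H$. Consider a set of $m$ experiments that the strategy performs on $M_0$ with positive probability. Put $r=L/2+1$ and $c=r(r-1)=L(L+2)/4$. Call $j$ *covered* if $\{j\}$ is one of the free sets, or if some $r$ of the free sets pairwise intersect in exactly $\{j\}$.

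Suppose that every variable is covered. Let $m_1$ of the free sets be singletons, and let $m_2=m-m_1$. Each variable not covered by a singleton uses $\binom r2$ pairs of the other free sets, and no pair serves two variables. So

$$N\le m_1+m_2^2/c\le m\cdot\max\{1,m/c\}.$$

This gives $m\ge\min\{N,\sqrt{cN}\}$, as required.

Suppose instead that $j$ is not covered. For an assignment $x$ to $V\setminus\{j\}$, call a value $h$ *visible at $x$* if some free set $J\ni j$ has $x_k=h$ for all $k\in J\setminus\{j\}$. These sets $J\setminus\{j\}$ are nonempty, and those that witness different values are disjoint. So at most $r-1=L/2$ values are visible, and the fraction $u(x)$ of invisible values is at least $1/2$.

Let $\chi(x)\in\{0,1\}$ be the parity of $\sum_kx_k$. Put $\beta=1/4$ if $L=2$, and $\beta=1/2$ otherwise. Form $M_1$ from $M_0$ by making all other variables parents of $j$, with the following mechanism:

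- If $H$ is visible at $x$, then $X_j=H$.
- Otherwise $X_j=1$ with probability $\beta\chi(x)/u(x)$, and $X_j=0$ with the remaining probability.

In $M_1$,

$$p_j(1\mid x)=\tfrac1L\,\mathbf 1[\,1\text{ is visible at }x\,]+\beta\chi(x).$$

Changing any $x_i$ from $0$ to $1$ changes this by at least $\min\{\beta,|\beta-1/L|\}\ge1/4$. So $M_1$ is $\frac14$-persistent, and $j$ has $N-1$ direct causes.

In each performed experiment that leaves $j$ free, the other free variables equal $H$. So $H$ is visible and $X_j=H$. In the remaining experiments the mechanism of $j$ plays no part. Thus $M_0$ and $M_1$ give identical results, and the strategy errs on one of them with positive probability. □

Both halves of the conjecture therefore fail with a single latent coin, even when entire distributions are available. If each experiment intervenes on fewer than $(N-1)/2$ variables, no variable is covered, and no number of experiments suffices. With unrestricted interventions, $\sqrt{2N}$ are necessary.

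Zero probabilities are not responsible. Give $H$ one extra value, of probability $1/2$, under which all free variables are independent and uniform. Then all results are strictly positive, and the strengths are only halved.

## 4 THE MINIMAL NUMBER OF EXPERIMENTS WITH FINITE SAMPLES

Lemma 3.3 shows that an informative context exists, but that context may be exponentially rare. We now let the system produce one. This gives an efficient procedure, and it also closes the gap in $L$ between Theorems 3.4 and 3.5 when strengths are bounded below.

Let $J_1,\dots,J_{2R}$ be free sets that contain $j$ and omit $i$, and let $a,b$ be values of $X_i$. A *yoked run* uses $2R$ copies of the system, called *units*, each with its own latent variables and noise. Unit $t$ undergoes experiment $J_t$, with values assigned as follows.

- $X_i$ is set to $a$ in units $1,\dots,R$, and to $b$ in the rest.
- Any other variable that is free in no unit is set to $0$.
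- Any other variable that is intervened on in unit $t$ is set to the value it takes in the first unit in which it is free.

The name comes from yoked controls in psychology (Church, 1964). Copying values between runs also appears in crossover designs for mediation (Imai, et al., 2013) and in interchange interventions (Geiger, et al., 2021).

**Lemma 4.1** *A yoked run is well defined. An outcome $(x^1,\dots,x^{2R})$ that obeys the assignment rules has probability $\prod_tq_{J_t}(x^t)$.*

**Proof:** Take the vertices in a causal order, and at each vertex take the free copies first. This is a causal order for the combined system. Its joint distribution is the product of the tables of all copies not intervened on, times the indicator of the assignment rules. Summing over the latent variables of each unit separately gives the formula. □

For a value $y$, let $F_a$ and $F_b$ be the fractions of units with $X_j=y$ in the first and second groups, and put $D=|F_a-F_b|$. Let $Z$ be the context that occurs in unit $1$. Call the list of free sets *clean* if no member of $P_j$ is free in two units. A sunflower is clean.

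**Lemma 4.2** *For a clean list in a system of latent width at most $L$,*

$$E\,\Big|\,D-\big|p_j(y\mid Z,a)-p_j(y\mid Z,b)\big|\,\Big|\le5\sqrt{L/R}.$$

**Proof:** Consider the first group. Since the list is clean, all its units have the same values on $P_j$.

List the variables of $A_j\cup\{j\}$ in causal order as $W_1,\dots,W_s$, and replace the last one by the indicator of $X_j=y$. Let $L_l$ be the number of joint values of $(W_1,\dots,W_l)$. Then $L_l\le2L\cdot2^{-(s-l)}$.

Let $\hat\mu_l$ be the empirical distribution of $(W_1,\dots,W_l)$ in the group. Let $\kappa_l$ be the table of $W_l$ with the common values of its observed parents substituted. Write $\mu\kappa_l$ for the joint distribution obtained by extending $\mu$ with this table. Define $\mu_l=\mu_{l-1}\kappa_l$, starting from the trivial distribution $\mu_0=\hat\mu_0$. Then $\mu_s(W_s=1)=p_j(y\mid Z,a)$ and $\hat\mu_s(W_s=1)=F_a$.

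Condition on the values, in all units, of all vertices before $W_l$ in the causal order. This fixes $\kappa_l$ and $\hat\mu_{l-1}$, and the $R$ copies of $W_l$ are then independent. So $\hat\mu_l$ has conditional mean $\hat\mu_{l-1}\kappa_l$, and the variances of its coordinates sum to at most $1/R$. By the Cauchy–Schwarz inequality,

$$E\,\|\hat\mu_l-\hat\mu_{l-1}\kappa_l\|_1\le\sqrt{L_l/R}.$$

Also $\|\hat\mu_{l-1}\kappa_l-\mu_{l-1}\kappa_l\|_1=\|\hat\mu_{l-1}-\mu_{l-1}\|_1$. Hence

$$E\,\|\hat\mu_s-\mu_s\|_1\le\sum_{l=1}^s\sqrt{L_l/R}\le\frac{\sqrt{2L/R}}{1-2^{-1/2}}<5\sqrt{L/R}.$$

The probabilities of an event under two distributions differ by at most half their $\ell_1$ distance. So $E|F_a-p_j(y\mid Z,a)|\le\frac52\sqrt{L/R}$.

The second group has the same values as the first on $P_j\setminus\{i\}$. The same bound therefore holds for $F_b$ and $p_j(y\mid Z,b)$, and the triangle inequality completes the proof. □

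Say that a set of ordered pairs is *$\varepsilon$-correct* if it contains only direct causal relations, and contains all those of strength at least $\varepsilon$. For an $\varepsilon$-persistent system it is the true graph. Let $Q$ bound the number of values of an observed variable.

**Theorem 4.3** *Let $0<\varepsilon\le1$. There is a fixed family of $O(L\sqrt N/\varepsilon^2)$ experiments such that, for every system of latent width at most $L$:*

1. *the results of these experiments determine an $\varepsilon$-correct set;*
2. *yoked runs on $O(LQ^3N^2\varepsilon^{-4}\log(NQ/\delta))$ units in total yield an $\varepsilon$-correct set with probability at least $1-\delta$.*

**Proof:** Put $R=\lceil400L/\varepsilon^2\rceil$ and use Lemma 3.1 with $r=2R$. For each $(i,j,a,b,y)$, consider the yoked run on a sunflower for $(i,j)$. The error in Lemma 4.2 is at most $\varepsilon/4$. If $i\notin P_j$, then $ED\le\varepsilon/4$ for all $a,b,y$. If $i$ has strength at least $\varepsilon$ on $j$, then $ED\ge3\varepsilon/4$ for some $a,b,y$.

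Report $i\to j$ when $ED>\varepsilon/2$ for some $a,b,y$. By Lemma 4.1, $ED$ is an explicit polynomial in the results. This proves (1), which requires no physical yoking.

For (2), replace each $ED$ by an average over $T=\lceil8\varepsilon^{-2}\ln(2N^2Q^3/\delta)\rceil$ runs. By Hoeffding's inequality, a given average is in error by $\varepsilon/4$ or more with probability at most $2e^{-T\varepsilon^2/8}$. There are at most $N^2Q^3$ averages. □

The $N$ free sets $\{j\}$ always suffice. Combining this with Theorems 4.3 and 3.5, and using $L-1$ in the latter when $L$ is odd, we obtain a tight bound. For fixed $\varepsilon\le1/4$ and all $L\geq2$, the minimal number of experiments for $\varepsilon$-persistent systems is

$$\Theta\big(\min\{N,\ L\sqrt N\}\big).$$

The argument also covers many models with continuous latent variables.

**Corollary 4.4** *Suppose that the finite-valued observed variables satisfy acyclic equations $X_j=f_j(X_{P_j},U_j)$, where $(U_1,\dots,U_N)$ has an arbitrary joint distribution. Suppose that for each $j$ and $y$ the sets $\{u:f_j(x,u)=y\}$, as $x$ varies, form a class of VC dimension at most $\nu$, where $\nu\ge1$. Then Theorem 4.3 holds with $\nu$ in place of $L$.*

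**Proof:** An outcome obeying the assignment rules occurs exactly when the disturbances of each unit satisfy that unit's free equations. The units have independent disturbances, so Lemma 4.1 holds.

The fraction $F_a$ is the empirical measure of a set in the class under $R$ independent copies of $U_j$, and $p_j(y\mid Z,a)$ is the true measure of that set. The expected maximum of such differences over a class of VC dimension $\nu$ is at most $C\sqrt{\nu/R}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 8.3.23). The same holds for $F_b$. This replaces Lemma 4.2. □

For example, threshold models $X_j=\mathbf 1[U_j\le g_j(X_{P_j})]$ have $\nu=1$, whatever the functions $g_j$ and the dependence among the $U_j$.

We turn to necessity, and allow the experimenter a great deal. A *protocol* is told the causal order and has $n$ units. At each step it chooses an unfinished unit, and either sets that unit's next variable or leaves it free and observes it. Its choices may be random and may depend on everything seen so far. It *uses $m$ experiments* if the completed units always have at most $m$ distinct free sets. It is *serial* if it finishes each unit before starting the next. Yoked runs are protocols, and ordinary randomized sampling is a serial protocol.

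**Theorem 4.5** *Consider the $\frac1{12}$-persistent systems of binary variables that have no latent variables, are faithful to their DAGs, and have all table entries in $[\frac14,\frac34]$. Suppose that a protocol with $n$ units and $m$ experiments finds the graph of each such system with probability at least $2/3$. Put $\lambda=\lceil\log_{4/3}(2n^2)\rceil$. Then*

$$\frac{m(m+1)}2\ \ge\ \frac{N-1}{\lambda}.$$

*If the protocol is serial, then $m\ge(N-1)/\lambda$.*

**Proof:** We use a collision argument of the kind familiar from distribution testing. Draw a system at random, with causal order $1,\dots,N$. Take independent fair bits $b_2,\dots,b_N$. The parents of $j\geq2$ are $2,\dots,j-1$, together with $1$ if $b_j=1$.

For every variable and every assignment to its parents, let the probability of the value $1$ be $\frac12+\theta$, with all the $\theta$ independent. For an assignment of even parity, $\theta$ is uniform on $[-\frac1{12},\frac1{12}]$. For one of odd parity, it is uniform on $[-\frac14,-\frac16]\cup[\frac16,\frac14]$. Every edge then has strength at least $1/12$. The unfaithful tables on a DAG have Lebesgue measure zero (Meek, 1995), so the system is almost surely in our class.

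Call $j\ge2$ *exposed* if two units in which $j$ is free agree on $X_2,\dots,X_{j-1}$. Fix the protocol's coins. Given $b$, the probability of a possible complete record is a product of one factor for each $j$. That factor is the expected product of the table entries used by the free copies of $j$, and it depends on $b$ only through $b_j$.

If $j$ is not exposed, these entries come from distinct rows, so they are independent and have mean $1/2$. The factor then does not depend on $b_j$, which remains a fair bit given the record. Hence the probability of success is at most

$$\tfrac12+\tfrac12\,P(\text{all of }2,\dots,N\text{ are exposed}).\tag{1}$$

Fix the tables and two units. Consider the variables other than $1$ that turn out to be free in both. Their second copies are observed in causal order. Given the past, each second copy matches the first with probability at most $3/4$. So the probability that there are at least $\lambda$ such variables, and that the first $\lambda$ all match, is at most $(3/4)^\lambda\le1/(2n^2)$.

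There are fewer than $n^2/2$ pairs of units, so with probability at least $3/4$ this happens for none. In that event, each exposed variable is among the first $\lambda$ members of $(J\cap J')\setminus\{1\}$ for two free sets $J,J'$, possibly equal. So at most $\lambda m(m+1)/2$ variables are exposed. If this is less than $N-1$, then (1) is at most $5/8<2/3$.

For a serial protocol, the earlier of two units is complete before the later one starts. Every free variable of the later unit then matches the earlier unit with conditional probability at most $3/4$. So with probability at least $3/4$, each exposed variable is among the first $\lambda$ members of $J\setminus\{1\}$ for a single free set $J$. As before, this forces $\lambda m\ge N-1$. □

With polynomially many units, the number of experiments is thus $\sqrt N$ up to a factor of order $\sqrt{\log N}$. This is so whether there are latent variables of bounded width or none at all. A protocol with $\log_2N+1$ experiments needs $\exp(\Omega(N/\log^2N))$ units in the worst case. The second part of the theorem shows that interleaving units, as yoking does, is essential to the square root.

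The same saving applies to sparse graphs.

**Theorem 4.6** *Suppose that the latent width is at most $L$ and that every variable has at most $d$ direct causes. Put $R=\lceil400L/\varepsilon^2\rceil$. A random family of*

$$O\big(R(\sqrt d+R)\log(N/\delta)\big)$$

*experiments, chosen in advance, yields an $\varepsilon$-correct set with probability at least $1-\delta$. The number of units is polynomial in $N,L,Q,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** Let $\pi$ be the least prime that is at least $\max\{2R+1,\sqrt{20(d+1)}\}$. In one *round*, use the $(2R+1)\pi$ free sets $J_{t,c}$ of Lemma 3.1, but choose the affine functions $\ell_k$ independently and uniformly.

Fix $(i,j)$. With probability at least $1-(d+1)/\pi^2\ge0.95$, the function $\ell_j$ differs from $\ell_k$ for every $k\in P_j\cup\{i\}$. In that case at least $2R$ of the sets $J_{t,\ell_j(t)}$ omit $i$, and any $2R$ of these form a clean list.

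Whenever $2R$ of these sets omit $i$, apply to them the test of Theorem 4.3 with $T=\lceil8\varepsilon^{-2}\ln(40Q^3)\rceil$. Otherwise answer "no". For a non-cause, or a cause of strength at least $\varepsilon$, the answer is right with probability at least $0.9$.

Take the majority over $\lceil4\ln(N^2/\delta)\rceil$ independent rounds. By Hoeffding's inequality it is wrong for a given such pair with probability at most $\delta/N^2$. □

## 5 DISCUSSION

The bound of $N$ experiments under confounding is a limit of independence tests, or of confounders with on the order of $\sqrt N$ states or more. The bound of $\log_2N+1$ depends on exact knowledge of exponentially rare events. For general mechanisms with bounded latent width, both give way to $\sqrt N$. For fixed $L$ and $\varepsilon$, Theorem 4.6 likewise replaces the linear dependence on degree in Kocaoglu, et al. (2017) by a square root. Their result, however, needs no bound on $L$.

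Two assumptions can be relaxed at little cost. The proof of Theorem 4.3 uses the strength of a cause only in the contexts that a yoked run can produce. So the effect need only persist while the $O(R\sqrt N)$ variables of the sunflower vary, with the others held at a chosen baseline. Also, suppose that units are recorded with a positive probability that depends only on their observed values, in the same way in all experiments. One further experiment that randomizes every variable reveals this probability up to a constant. Dividing by it and renormalizing restores the results $q_J$, so Theorems 3.4 and 4.3(1) survive this kind of selection bias.

Several limitations remain. Our experiments control most of the variables at once, although Theorem 3.5 shows that some experiment must control about half. The finite sample procedure requires that values be copied while the units are running. We recover the direct causes, but not the arrangement of the latent variables. Theorem 3.5 concerns the worst case over all persistent systems, including unfaithful ones. It does not rule out smaller designs that succeed for almost all tables when given exact distributions, but Theorem 4.5 limits what such designs can guarantee from samples.

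We do not know whether the factor $4^L$ in Theorem 3.4 must grow exponentially when strengths are merely positive. Nor do we know whether order $\sqrt N$ experiments suffice with feedback, where yoked units need not have a joint equilibrium.
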